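# Pure states and couplings from pair correlations: the inverse Ising problem on small-world networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the inverse Ising problem for networks in which bounded short-range couplings, on a known hyperfinite graph such as a ring or a lattice, are superposed on Sherrington–Kirkpatrick couplings. We prove that, at every temperature, the exact pair correlations determine the pure states (up to a global flip), their weights and the short-range couplings, to any fixed accuracy and in polynomial time. If the short-range system alone has summable correlations in all fields, a loop resummation over the states also returns the long-range couplings, provided the observed spectrum passes a test that excludes weight at intermediate scales. We verify the test for the zero-field ring in an explicit paramagnetic range. Whether it is passed in the spin-glass phase is left open.

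## 1. Introduction

The magnetizations and pair correlations of an Ising model determine its couplings. Computing the couplings from these data is intractable in the worst case [1, 2], and in practice one relies on approximations. Sessak and Monasson [3] obtained an accurate one by resumming loop and few-spin diagrams in an expansion in the correlations. They tested it on the Ising chain and on the paramagnetic Sherrington–Kirkpatrick (SK) model. Two of their closing questions concern networks carrying both kinds of couplings, and the regime with several pure states. In that regime the data are averages over states whose number, weights and magnetizations are unknown.

This paper treats the two questions together. Its starting point is that the average over states can be undone. Let $Q_{ij}=\langle\sigma_i\sigma_j\rangle$. If a Hamiltonian with bounded spin-flip energies is supplemented by SK couplings of any fixed nonzero strength, then
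$$\Big\langle\Big|\sum_j z_j\sigma_j\Big|\Big\rangle=\max_i\sum_jQ_{ij}z_j+o(N)$$
with high probability, uniformly over $\sum_jz_j^2\le N$. The reason is that some spins happen to be wired so as to report the sign of $\sum_jz_j\sigma_j$. This identity gives the states. On a known hyperfinite graph, a likelihood maximization then gives the short-range couplings. Under the two further conditions mentioned in the abstract, a second convex program gives the long-range ones.

The use of several states in inference is due to Nguyen and Berg [4], see also [5]. These methods are heuristic and find the states by clustering full configurations. Principal components of the correlations were used for Hopfield couplings in [6], and cluster corrections to the loop formula in [7]. Among rigorous results, the SK couplings can be learned at low temperature from full configurations [8]. Moments of order proportional to $\max_i\sum_j|J_{ij}|$ also suffice [9], but here that order is $\sqrt N$. The mean-field formula for the SK covariance, on which the loop inversion rests, was proved at high temperature in [10–12]. Our results use pair correlations only, and the reconstruction of the states and short-range couplings needs no information on the phase diagram.

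Section 2 defines the model and states three facts, proved in the Appendices. Section 3 contains the results that hold without further conditions. Section 4 deals with the long-range couplings and with the ring.

## 2. Procedure

### 2.1 Model and notation

We consider $N$ spins $\sigma_i=\pm1$ with Gibbs measure
$$\mu(\sigma)\propto\exp\Big(\tfrac12\sigma^T(A+W)\sigma+h^T\sigma\Big).\tag{1}$$
The symmetric matrix $W$ has independent centered Gaussian entries, of variance $\beta^2/N$ above the diagonal and $2\beta^2/N$ on it. The diagonal does not affect $\mu$. The symmetric matrix $A$ and the fields $h$ are deterministic, with entries bounded by $K$, and $A$ is supported on the edges of a graph of degree at most $d$. The constants $\beta>0$ and $K$ are arbitrary, so every temperature is allowed.

The graph is *hyperfinite*: for each $\kappa>0$ we are given a partition into blocks of at most $k(\kappa)$ sites that cuts at most $\kappa N$ edges. Rings, finite-range lattices of any fixed dimension and bounded-degree planar graphs are examples.

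An algorithm receives $Q=\langle\sigma\sigma^T\rangle$, the graph with its partitions, and the constants of the model. It does not know $A$, $h$ or $W$. Limits are taken along arbitrary sequences with the same constants.

We write $(u,v)=u^Tv/N$, $\|u\|^2=(u,u)$, $\operatorname{tr}=N^{-1}\operatorname{Tr}$ and $\|X\|_p=(\operatorname{tr}|X|^p)^{1/p}$, while $\|X\|$ is the operator norm. Thus $\|W\|_2\to\beta$. We use without comment that $\|W\|\le3\beta$ with probability tending to one. The constants $c,C$ depend only on $\beta,K,d$ and on $K'$ below, unless indicated. For random vectors,
$$\|\langle pq^T\rangle\|_1\le\langle\|p\|^2\rangle^{1/2}\langle\|q\|^2\rangle^{1/2}.\tag{2}$$

For a block $\Lambda$, let $\nu_\Lambda(A,x)$ be the Ising measure on $\Lambda$ with couplings $A$ and fields $x$. Let $\chi_\Lambda(A,x)$ be its covariance, and $\chi(A,x)$ the block-diagonal matrix with these blocks.

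Two conditions are needed for the long-range couplings only. The first concerns $A$.

**(M)** There is a symmetric matrix $\Phi$, with row sums at most $K'$, such that $|\chi_\Lambda(A,x)_{ij}|\le\Phi_{ij}$ for all blocks and all $x$.

This holds on the ring for any $K$ (Section 4.2). It also holds for ferromagnets with bounded zero-field susceptibility, since their connected correlations in any field are at most the zero-field ones [13].

The second condition is a test on the data. Let $\lambda_1\ge\lambda_2\ge\dots$ be the eigenvalues of $Q$, fix any sequence $\omega(a)\to0$, and set
$$\Theta_a=\frac1N\sum_{l>a}(\lambda_l-a)_+,\qquad\Omega=\{\Theta_a\le\omega(a)\text{ for all integers }a\ge1\}.$$
The test allows eigenvalues of order $N$, which signal several states, and a bulk of order one. It excludes a finite fraction of the trace at the scales in between.

### 2.2 Decomposition into states

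We define states by pinning a few spins [14, 15]. For a set of sites $I$, let $\langle\cdot\rangle_*$ be the Gibbs average conditional on $\sigma_I$, and put
$$m=\langle\sigma\rangle_*,\qquad v=\sigma-m,\qquad\Gamma=\langle vv^T\rangle_*.$$
Adding a uniformly random site to $I$ lowers $\mathbb E\langle\operatorname{tr}\Gamma\rangle\in[0,1]$ by at least $\mathbb E\langle\operatorname{tr}\Gamma^2\rangle/N$. Hence for each $R$ there is a deterministic set $I=I_R$, with $|I|\le R$, such that
$$\mathbb E\langle\|\Gamma\|^2\rangle/N^2\le1/R.\tag{3}$$
These conditional measures are our *states*. They are pure in the sense that every observable $(z,\sigma)$ with $\|z\|\le1$ has small fluctuations. A quantity is *negligible* if its mean absolute value, over $W$ and the state, vanishes when $N\to\infty$ and then $R\to\infty$.

We have $Q=\langle mm^T\rangle+\langle\Gamma\rangle$, and the first term has rank at most $2^R$. Let $\Pi_a$ project on the eigenvalues of $Q$ not exceeding $2a$. Writing $v-\Pi_a\sigma=(1-\Pi_a)v-\Pi_am$ gives
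$$\langle\|v-\Pi_a\sigma\|^2\rangle\le2\Theta_a+a\langle\|\Gamma\|\rangle/N+2^{R+1}a/N.\tag{4}$$

The reaction coefficient, the effective fields and the fluctuating fields of a state are
$$\gamma=\beta^2(1-\|m\|^2),\qquad x=h+(W-\gamma)m,\qquad\zeta=(W-\gamma)v.$$
Note that $\|x\|\le M:=K+3\beta+\beta^2$. The boundary field on a block is $b_i=\sum_{j\notin\Lambda}A_{ij}\sigma_j$, for $i\in\Lambda$. We shall use three facts.

**A.** Fix the partition. Uniformly over blocks disjoint from $I$, the law of $(\sigma_\Lambda,b,\zeta_\Lambda)$ in a state agrees up to negligible errors with a law of the following form. Given $b$, the spins have law $\nu_\Lambda(A,x+b)$, and $\zeta_\Lambda$ is an independent $\mathcal N(0,\gamma\,\mathrm{Id})$ vector. The agreement holds for continuous test functions of polynomial growth. See Appendix A.

**B.** Assume (M), fix a partition with $\kappa\le1$, and let $\chi=\chi(A,x)$. On $\Omega$,
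$$\big\|\langle(v-\chi\zeta)v^T\rangle_*-\chi\big\|_1+|\gamma-\beta^2\operatorname{tr}\chi|\le C\sqrt\kappa+\text{negligible}.\tag{5}$$
See Appendices B and C.

**C.** Fix a partition with blocks of at most $k$ sites, and $\iota,\eta>0$. There is a constant $n_0$ such that, with probability tending to one, the following holds for all block-diagonal $\chi$ with $\iota\preceq\chi\preceq k+1$: the matrix $W-\chi^{-1}-\beta^2\operatorname{tr}\chi$ has at most $n_0$ eigenvalues above $\eta/2$. See Appendix D.

## 3. General results at any temperature

### 3.1 The law of linear observables

The first result needs no graph structure.

**Theorem 1.** *Let $\mu\propto\exp(H_0(\sigma)+\frac12\sigma^TWσ)$, where $\beta>0$ and $H_0$ is any deterministic function that changes by at most $K_0$ when one spin is flipped. For every $\varepsilon>0$ there is $p=p(\beta,K_0,\varepsilon)>0$ such that, for large $N$ and with probability at least $1-\varepsilon$, the following holds. For every $z$ with $\|z\|\le1$, at least $pN$ sites $i$ satisfy*
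$$(Qz)_i/N\ge\langle|(z,\sigma)|\rangle-\varepsilon.$$
*Consequently $\mathcal R(z):=\max_i(Qz)_i/N$ satisfies $\sup_{\|z\|\le1}|\mathcal R(z)-\langle|(z,\sigma)|\rangle|\to0$ in probability.*

The conclusion fails at $\beta=0$. For the Curie–Weiss ferromagnet with spontaneous magnetization $m_s$ and $z=(1,\dots,1)$, the two sides are $m_s^2$ and $m_s$.

*Proof.* Constants here may depend on $K_0$. Put $\ell=(z,\sigma)$ and $\psi_j=|\ell|-\sigma_j\ell\in[0,2]$. Then $\langle\psi_j\rangle=\langle|\ell|\rangle-(Qz)_j/N$, so the last assertion follows from the first. Let $B$ be the event that, for some $z$, fewer than $pN$ sites have $\langle\psi_j\rangle\le\varepsilon$.

*Removing a row.* Fix $i$. Let $g$ be row $i$ of $W$ with its diagonal entry set to zero, and let $\langle\cdot\rangle^i$ be the Gibbs average without these couplings. Under $\langle\cdot\rangle^i$, each value of $\sigma_i$ has conditional probability at least $c_0>0$. The density of $\mu$ with respect to this measure is $\rho=e^{\sigma_ig^T\sigma}/Z$, with $Z\ge c_0$. Hence $\mathbb E\langle\rho^2\rangle^i\le C$.

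By Cauchy–Schwarz, $\langle\psi_j\rangle^2\le2\langle\rho^2\rangle^i\langle\psi_j\rangle^i$. Setting $z_i=0$ changes $\psi_j$ by at most $2N^{-1/2}$. Markov's inequality therefore gives
$$\mathbb P(B)\le\varepsilon/2+\mathbb P(B_i).$$
Here $B_i$ is the event that some $z$ with $\|z\|\le1$ and $z_i=0$ has $\langle\psi_j\rangle^i\ge\varepsilon':=c\varepsilon^3$ for all but $pN$ sites $j$. This event does not involve $g$.

*Putting it back.* On $B_i$ choose such a $z$. Suppose first that $g=g'+\lambda z/N$, where $g'$ has the original law. With probability at least $1/2$ we have $\langle e^{|g'^T\sigma|}\rangle^i\le C_1$. In that case
$$Z\le C_1e^\lambda,\qquad Z\langle\psi_i\rangle\le C_1/\lambda,\qquad Z\langle\psi_j\rangle\ge c_0\langle\psi_j\rangle^i\quad(j\ne i).$$
The second bound uses $\psi_ie^{\lambda\sigma_i\ell}\le2|\ell|e^{-\lambda|\ell|}\le1/\lambda$. The third holds because $\psi_j$ does not depend on $\sigma_i$.

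Take $\lambda=2C_1/(c_0\varepsilon')$ and $r=c_0\varepsilon'/(2C_1e^\lambda)$. Writing $Q_j$ for the rows of $Q$, we get
$$\|Q_i-Q_j\|\ge(Q_i-Q_j,z)=\langle\psi_j\rangle-\langle\psi_i\rangle\ge r$$
for all but $pN+1$ sites $j$. Call a site $i$ with this property *isolated*. The shifted law of $g$ has a density with second moment at most $e^{\lambda^2/\beta^2}$. So, under the original law,
$$\mathbb P(i\text{ is isolated})\ge\tfrac14e^{-\lambda^2/\beta^2}\,\mathbb P(B_i).$$

*Counting.* Let $P_n$ project on the $n$ leading eigenvectors of $Q$. Every row satisfies $\|Q_j\|\le1$ and $\|(1-P_n)Q_j\|^2\le\lambda_{n+1}Q_{jj}/N\le1/n$. The rows can thus be split into a number $L(r)$ of classes of diameter less than $r$. A class containing an isolated site has at most $pN+1$ elements. Averaging over $i$,
$$\mathbb P(B)\le\varepsilon/2+4e^{\lambda^2/\beta^2}L(r)(p+1/N).$$
Neither $\lambda$ nor $r$ depends on $p$, so a small $p$ concludes the proof. ∎

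The means of $|(z,\sigma)-t|$, for all $z$ and $t$, characterize a law [16]. Theorem 1 provides only $t=0$, but the reporting spins supply the missing constant.

Let $f(\sigma)=(z',\sigma)$ be the average of the $\lceil pN\rceil$ spins with the largest $(Qz)_i$. Then $\|z'\|\le p^{-1/2}$, $|f|\le1$ and $\langle(1-|f|)|\ell|\rangle\le\varepsilon$. For $t\in[0,1]$, separating the cases $|f|\le1/2$ and $|f|>1/2$ shows that
$$0\le(|\ell|-t|f|)_+-(|\ell|-t)_+\le2(1-|f|)|\ell|.$$
Moreover $(|\ell|-t|f|)_+=\frac12|\ell+tf|+\frac12|\ell-tf|-t|f|$. Hence, with probability at least $1-\varepsilon-o(1)$ and uniformly in $z$ and $t$,
$$\big\langle(|(z,\sigma)|-t)_+\big\rangle=\tfrac12\mathcal R(z+tz')+\tfrac12\mathcal R(z-tz')-t\,\mathcal R(z')+O(\varepsilon).\tag{6}$$
The right-hand side is an explicit function of the pair correlations.

### 3.2 States and short-range couplings

**Theorem 2.** *Consider model (1) on a known hyperfinite graph, with any $\beta>0$ and $K$. For every $\varepsilon>0$ there is an algorithm, polynomial in $N$, that computes from $Q$ a matrix $\hat A$ and a bounded list of weights and vectors $(w_\alpha,m^\alpha)$. For large $N$, with probability at least $1-\varepsilon$:*

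1. *$\|\hat A-A\|_2\le\varepsilon$.*
2. *For a set $I$ of bounded size, the states satisfy $\langle\|\Gamma\|\rangle\le\varepsilon N$, and the law of $sm$, with $s$ an independent fair sign, is within quadratic Wasserstein distance $\varepsilon$ of $\sum_\alpha w_\alpha\delta_{m^\alpha}$.*

*Proof.* Fix a partition with small $\kappa$, and a small $\delta$.

*Step 1: choice of a scale.* Put $n_1=1$ and define $R_j,n_{j+1}$ recursively for $j\le\lceil1/\delta\rceil$. Choose $R_j$ so large that, outside an event of probability $\delta^2$, we have $n_j\langle\|\Gamma\|\rangle/N\le\delta$ and the negligible errors used below have state averages at most $\delta$. Then set $n_{j+1}=n_j+\lceil2^{R_j}/\delta\rceil$. These bounds hold for all $j$ together with probability at least $1-2\delta$.

Since $\operatorname{tr}Q=1$, the algorithm can find $j$ with $\operatorname{tr}(P_{n_{j+1}}-P_{n_j})Q\le\delta$. Let $P=P_{n_j}$ and $I=I_{R_j}$. Since $\langle mm^T\rangle\preceq Q$ has rank at most $2^{R_j}$,
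$$\langle\|P\sigma-m\|^2\rangle=\langle\|Pv\|^2\rangle+\langle\|(1-P)m\|^2\rangle\le\delta+\delta+2^{R_j}/n_{j+1}\le3\delta.$$

*Step 2: the states.* A symmetric law $\pi$ on the unit ball of the range of $P$ is determined by the function
$$(z,t)\mapsto\int(|(z,u)|-t)_+\,d\pi(u),$$
by the Cramér–Wold theorem. These functions are uniformly Lipschitz, and the set of laws is compact. So their values on a finite grid, known to a tolerance depending only on $n_j$ and $\delta$, determine $\pi$ within distance $\delta$.

Formula (6) supplies these values for the law of $sP\sigma$, with failure probability at most $\delta$. A linear program finds a symmetric law $(w_\alpha,m^\alpha)$ that matches them and is supported on a fine net. We can then couple the state, $s$ and $\alpha$ so that
$$\mathbf E\|sm-m^\alpha\|^2\le C\delta.$$
Here $\mathbf E$ averages over the coupling at fixed $W$, and $\sigma$ is drawn afresh from the state. This proves the second assertion.

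*Step 3: the couplings.* Let $Z(A',x')$ be the product of the partition functions of the blocks. It is even in $x'$. The algorithm maximizes, to accuracy $\delta N$, the concave function
$$\mathcal L=\tfrac12\operatorname{Tr}(A'Q)+\sum_\alpha w_\alpha\big[(x^\alpha)^Tm^\alpha-\log Z(A',x^\alpha)\big].\tag{7}$$
The variables are $A'$, supported on uncut edges with $|A'_{ij}|\le K$, and vectors $x^\alpha$ with $\|x^\alpha\|\le M$. Denote the output by $(\hat A,x^\alpha)$ and put $\hat x=sx^\alpha$.

At the output, $\mathcal L$ equals $\mathbf E\sum_\Lambda\log\nu_\Lambda(\hat A,\hat x)(\sigma_\Lambda)$ up to $CN\sqrt\delta$. The true couplings on uncut edges, with the fields $\mathbf E[sx\mid\alpha]$, form a feasible point. By convexity of $\log Z$,
$$\mathbf E\sum_\Lambda\log\frac{\nu_\Lambda(A,x)(\sigma_\Lambda)}{\nu_\Lambda(\hat A,\hat x)(\sigma_\Lambda)}\le CN\sqrt\delta.$$
By Fact A we may replace the law of $\sigma_\Lambda$ with a mixture $p_\Lambda$ of the measures $\nu_\Lambda(A,x+b)$. The error per site is negligible, by Cauchy–Schwarz and $\|x\|,\|\hat x\|\le M$. Moreover $p_\Lambda\le e^{2Ke_\Lambda}\nu_\Lambda(A,x)$, where $e_\Lambda$ counts the cut edges at $\Lambda$. Hence
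$$\frac1N\mathbf E\sum_\Lambda\mathrm{KL}\big(p_\Lambda\,\|\,\nu_\Lambda(\hat A,\hat x)\big)\le C(\kappa+\sqrt\delta).\tag{8}$$

Call a site *inner* if it touches no cut edge, and colour the graph properly with $d+1$ colours. Under both measures in (8), the inner spins of one colour are independent given all other spins. Their conditional fields are $x_i+(A\sigma)_i$ and $\hat x_i+(\hat A\sigma)_i$ respectively. By the chain rule, the single-site conditional divergences of the inner sites add up to at most $d+1$ times the total divergence.

Fix $\delta_0$ and $M'$. Suppose that $i$ is inner and that $|x_l|\le M'$ at $i$ and its neighbours. Every configuration of the neighbours then has $p_\Lambda$-probability at least $c(M')$. So the conditional divergence at $i$ is at least $c(M',\delta_0)>0$, unless
$$|x_i-\hat x_i|+\sum_l|A_{il}-\hat A_{il}|\le\delta_0.\tag{9}$$
The mean fraction of sites violating (9) is therefore at most
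$$2\kappa+\frac{(d+1)M^2}{M'^2}+\frac{C(\kappa+\sqrt\delta)}{c(M',\delta_0)}.$$
This is less than $\delta_0$ if we take $M'$ large, then $\kappa$ and $\delta$ small. Degrees and entries are bounded, so $\|\hat A-A\|_2^2\le C\delta_0$. ∎

## 4. Further results for the long-range couplings

### 4.1 Loop resummation with several states

Fact B says that the covariance of a state is approximately $(\chi^{-1}+\beta^2\operatorname{tr}\chi-W)^{-1}$. Section 3 provides the weights and the matrices $\chi$. It remains to invert the average over states.

Choose a second partition, parameters $\iota,\eta\in(0,1)$ and an integer $a$. Put
$$\chi^\alpha=\chi(\hat A,x^\alpha),\qquad D_\alpha=(\chi^\alpha+\iota)^{-1}+\beta^2\operatorname{tr}(\chi^\alpha+\iota)+\eta.$$
Let $\hat W$ minimize, to accuracy $\eta$, the convex function
$$\mathcal F(X)=-\sum_\alpha w_\alpha\operatorname{tr}\log(D_\alpha-X)-\operatorname{tr}(XQ\Pi_a)\tag{10}$$
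over symmetric $X$ with $\|X\|\le6\beta$ and $X\prec D_\alpha$ for all $\alpha$.

With a single state, and ignoring the regularization, the off-diagonal part of $\hat A+\hat W$ is that of $-\Gamma^{-1}+\hat A+\chi^{-1}$. These are the loop, cluster and double-counting terms of [3, 7].

**Theorem 3.** *In the setting of Theorem 2, assume (M) and fix $\omega$. For every $\varepsilon>0$ the parameters can be chosen, independently of $N$, so that $\hat W$ is computed in polynomial time and*
$$\limsup_{N\to\infty}\mathbb P\big(\Omega\text{ holds and }\|\hat W-W\|_2>\varepsilon\big)\le\varepsilon.$$

*Proof.* The parameters are chosen in the order $\eta$, $\iota$, the second partition, $a$, and finally the accuracy of Section 3.2. We work on $\Omega$, outside an event of probability at most $\varepsilon$, with the coupling $\mathbf E$ of that section.

*A lower bound.* Condition on all spins outside one colour class, and average the resulting bounds over the colours. This gives, independently of the block size,
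$$\chi^\alpha\succeq c\operatorname{diag}(e^{-2|x^\alpha_i|}).\tag{11}$$
Put $Y=(\chi^\alpha+\iota)^{-1}$. Since $\|x^\alpha\|\le M$, we have $\|\iota Y\|_2^2\le\operatorname{tr}\iota Y\to0$ as $\iota\to0$, uniformly in the other parameters.

*A feasible point near $W$.* By Fact C, the positive part of $W-D_\alpha+\eta/2$ has bounded rank. Its norm is at most $3\beta$. Let $P_0$ project on the sum of the ranges of these positive parts, and put $X_0=W-3\beta P_0$. Then $P_0$ has bounded rank, $\|X_0\|\le6\beta$, and
$$H_\alpha:=D_\alpha-X_0\succeq\eta/2.$$

*The equation in each state.* For fixed block size, $\chi_\Lambda$ is a bounded Lipschitz function of the couplings and fields. By (9), $\mathbf E\|\chi^\alpha-\chi\|_2^2$ can be made arbitrarily small. By Fact A, $\langle\|U\zeta\|^2\rangle_*\le\beta^2\|U\|_2^2$ up to a negligible error, uniformly over block-diagonal $U$ of bounded norm. By (2) we may therefore replace $\chi$ with $\chi^\alpha$ in (5).

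Now use the identity
$$(Y+\gamma-W)\Gamma-\mathrm{Id}=Y\big[\langle(v-\chi^\alpha\zeta)v^T\rangle_*-\chi^\alpha\big]-\iota Y\big[\langle\zeta v^T\rangle_*+\mathrm{Id}\big].$$
The last term has trace norm at most $C\|\iota Y\|_2$ plus a negligible error, so the choice of $\iota$ makes it small. The choice of the partition and of the accuracy then makes the first term small.

Put $\Gamma'=\Pi_a\langle\sigma\sigma^T\rangle_*\Pi_a$, so that $\mathbf E\Gamma'=Q\Pi_a$. By (2) and (4), $\mathbf E\|\Gamma'-\Gamma\|_1$ is small for large $a$. Also $\mathbf E\|P_0\Gamma'\|_1\le(\operatorname{tr}P_0Q\Pi_a)^{1/2}=o(1)$. Altogether we can arrange that
$$H_\alpha\Gamma'=\mathrm{Id}+\eta\Gamma'+E,\qquad\mathbf E\|E\|_1\le\eta^2.\tag{12}$$

*Approximate optimality of $X_0$.* Let $T=\Gamma'-\Gamma'(\mathrm{Id}+\eta\Gamma')^{-1}\succeq0$. Multiplying (12) on the right by $(\mathrm{Id}+\eta\Gamma')^{-1}$ gives
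$$\|\Gamma'-H_\alpha^{-1}-T\|_1\le2\|E\|_1/\eta,\qquad\operatorname{tr}H_\alpha T\le\eta+2\|E\|_1.$$
A feasible $X$ satisfies $X-X_0\preceq H_\alpha$ and $\|X-X_0\|\le12\beta$. Consequently
$$\mathbf E\operatorname{tr}\big[(\Gamma'-H_\alpha^{-1})(X-X_0)\big]\le C\eta.$$
In other words, the derivative of $\mathcal F$ at $X_0$ in the direction $X-X_0$ is at least $-C\eta$.

*Convexity.* By (11), $(D_\alpha-X)^{-1}\succeq c\operatorname{diag}(e^{-2|x^\alpha_i|})$ on the whole feasible set. Put $\Delta=\hat W-X_0$. Taylor's formula and $\mathcal F(\hat W)\le\mathcal F(X_0)+\eta$ give
$$\sum_\alpha w_\alpha\,\frac1N\sum_{i,j}e^{-2|x_i^\alpha|-2|x_j^\alpha|}\Delta_{ij}^2\le C\eta.$$
For each $\alpha$, at most $NM^2/L^2$ sites have $|x^\alpha_i|>L$, and each row of $\Delta$ has Euclidean length at most $12\beta$. Hence $\|\Delta\|_2^2\le Ce^{4L}\eta+C/L^2$. We take $L$ large and then $\eta$ small. Since $\|X_0-W\|_2=o(1)$, the theorem follows. ∎

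### 4.2 Check on the one-dimensional ring

**Corollary 4.** *Let $A$ couple nearest neighbours on a ring, with arbitrary signs and $|A_{ij}|\le K$. Suppose that $h=0$ and $\beta^2\cosh2K<1$. For every $\varepsilon>0$, a polynomial-time algorithm recovers both $A$ and $W$ from $Q$ within $\varepsilon$ in $\|\cdot\|_2$, with probability at least $1-\varepsilon$ for large $N$.*

*Proof.* Take arcs as blocks. In any field the spins of an arc form a Markov chain, and $|\chi_{ij}|\le(\tanh K)^{|i-j|}$. This proves (M).

Let $\nu$ be the measure at $W=0$, and $q=(\sigma,\sigma')$. Opening the ring changes $\nu$ by a bounded factor. On the open chain the products $\sigma_i\sigma_i'$ form a ferromagnetic chain, with correlations at most $(\tanh K)^{2|i-j|}$. Their sum has variance at most $N\cosh2K$. By [17], its Laplace transform is at most that of a Gaussian with the same variance. So, with $Z$ the partition function,
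$$\frac{\mathbb E[Z^2(1+\operatorname{tr}Q^2)]}{(\mathbb EZ)^2}=\nu^{\otimes2}\big[(1+Nq^2)e^{N\beta^2q^2/2}\big]\le C.\tag{13}$$

We bound $Z$ from below by Talagrand's argument [18]. By (13) and the Paley–Zygmund inequality, the set where $Z\ge\mathbb EZ/2$ and $\operatorname{tr}Q^2\le C'$ has probability at least $c$. By Gaussian concentration, $W$ lies within Frobenius distance $t/\sqrt N$ of this set, with probability close to one for large $t$. The function $\log Z$ is convex with gradient $Q/2$, so $Z\ge e^{-Ct}\,\mathbb EZ/2$ on that event.

By (13) again, $\operatorname{tr}Q^2$ is tight. Since $\Theta_a\le\operatorname{tr}Q^2/a$, the test with $\omega(a)=C(\varepsilon)/a$ is passed with probability at least $1-\varepsilon/2$. Theorems 2 and 3 conclude the proof. ∎

## 5. Perspectives

The main open point is whether the test $\Omega$ is passed in the spin-glass phase. We have not proved this. In that phase Theorems 1 and 2 hold unconditionally, whereas Theorem 3 guarantees only that data which pass the test are inverted correctly.

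Our algorithms use exact correlations and a known short-range graph. Their dependence on the accuracy is far too poor for direct use, and they do not reconstruct $h$. It would be useful to try formulas (6), (7) and (10) numerically with a small number of states. Extensions to Potts variables and to unknown graphs also remain to be worked out.

## Appendix A. Local structure of a state

We use the cavity method [18], applied to a whole block. Constants in this appendix may depend on $k$.

Let $\mu^\circ$ be the Gibbs measure with the rows and columns of $W$ indexed by $\Lambda$ set to zero, and $A$ unchanged. Let $g=W_{\Lambda,\Lambda^c}$, and let $m^\circ,v^\circ,\Gamma^\circ,\gamma^\circ$ refer to $\mu^\circ$ conditioned on the same pinned spins. The density of $\mu$ with respect to $\mu^\circ$ is proportional to $\exp(\sigma_\Lambda^Tg\,\sigma_{\Lambda^c})$. We omit the factor coming from $W_{\Lambda,\Lambda}$, which tends to one in every $L^p$.

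By Jensen's inequality, this density and its inverse have bounded moments of all orders. The same holds after conditioning on $\sigma_I$. So convergence in probability can be checked with $\sigma$ drawn from $\mu^\circ$, independently of $g$. It also follows that $(W\sigma)_i$, $x_i$ and $\zeta_i$ have bounded moments at every site. Convergence in probability will therefore imply convergence in mean, and the boundedly many blocks that meet $I$ can be ignored.

For $\|z\|\le1$, Cauchy–Schwarz bounds $\langle(z,\sigma-m)^2\rangle^\circ_*$ by a tight factor, independent of $z$, times $(\|\Gamma\|/N)^{1/2}$. By (3), $\|m^\circ-m\|$ and $\|\Gamma^\circ\|/N$ are negligible. For two replicas in a state of $\mu^\circ$, the quantities
$$(m^\circ,v^\circ),\qquad(v^\circ,v^{\circ\prime}),\qquad\beta^2\|v^\circ\|^2-\gamma^\circ=-2\beta^2(m^\circ,v^\circ)$$
are then negligible too.

Given the replicas, $\xi=gv^\circ_{\Lambda^c}$ and $\xi'=gv^{\circ\prime}_{\Lambda^c}$ are thus asymptotically independent $\mathcal N(0,\gamma^\circ\mathrm{Id})$ vectors. Take a continuous function of $\xi$, of $\sigma_\Lambda$ and of the spins adjacent to $\Lambda$, with at most exponential growth. Computing two moments in $g$ shows that, in its $\langle\cdot\rangle_*^\circ$ average, $\xi$ may be replaced by an independent $\mathcal N(0,\gamma^\circ\mathrm{Id})$ vector.

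Under $\mu^\circ$, the law of $\sigma_\Lambda$ given the outside spins is $\nu_\Lambda(A,h+b)$. Restoring $g$ multiplies the weight by $e^{\sigma_\Lambda^T(gm^\circ+\xi)}$, where $gm^\circ$ stands for $gm^\circ_{\Lambda^c}$. This adds $gm^\circ$ to the fields and shifts $\xi$ by $\gamma^\circ\sigma_\Lambda$. The Gaussian normalization $e^{\gamma^\circ|\Lambda|/2}$ does not depend on the spins.

Taking means gives $(Wm)_\Lambda=gm^\circ+\gamma m_\Lambda$ up to a negligible error. To the same accuracy,
$$x_\Lambda=h_\Lambda+gm^\circ,\qquad\zeta_\Lambda=\xi-\gamma^\circ\sigma_\Lambda.\tag{14}$$
This proves Fact A.

## Appendix B. Absence of clusters of weight $1/N$

A measure made of about $N$ clusters of comparable weight could pass the test $\Omega$ and still violate Fact B. The next lemma excludes this. Showing that a quantity is spread out by perturbing the disorder is an idea found in [19].

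**Lemma 5.** *Let $\mu\propto\exp(H_0+\frac12\sigma^TW\sigma)$, with $H_0$ any deterministic function. Let $\Omega'$ be events, possibly involving further independent disorder, such that $\lim_a\limsup_N\mathbb E[1_{\Omega'}\Theta_a]=0$. Fix $a$ and $\delta>0$, and put $u=\Pi_a\sigma$. There are sets of configurations $S$, depending only on $W$, such that*
$$\limsup_N\mathbb E[1_{\Omega'}\mu(S^c)]\le\delta,\qquad N\langle1_S(\sigma)1_S(\sigma')(u,u')^4\rangle\le\delta.$$

*Proof.* Fix $\eta>0$. Draw $\sigma$ from $\mu$, and $\hat\sigma$ independently from the state of $\sigma$. Put
$$z=\sigma-\hat\sigma=v-\hat v,\qquad w=N\mu\{\sigma':|(z,\sigma')|>\eta\}.$$
By (3), $\mathbb E(z,\sigma')^2\le2/\sqrt R$, whether $\sigma'$ is drawn from $\mu$ or from that state.

*The weight $w$ is not of order one.* Given $\sigma$ and $\hat\sigma$, the density of $W$ is a shifted Gaussian divided by the partition functions of the system and of the state. Let $\partial$ be the derivative in the direction $2zz^T/N^2$, and let $\mathcal S$ be $\partial$ of the logarithm of this density. Integration by parts gives
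$$\mathbb E\mathcal S^2=-\mathbb E\,\partial\mathcal S=O(1/N)+\mathbb E\big[\operatorname{Var}_\mu((z,\sigma')^2)+\operatorname{Var}_*((z,\sigma')^2)\big],$$
which is negligible. When $w>0$,
$$\partial\log w=\big\langle(z,\sigma')^2\,\big|\,|(z,\sigma')|>\eta\big\rangle-\langle(z,\sigma')^2\rangle\ge\eta^2-\langle(z,\sigma')^2\rangle.$$
Let $\varphi$ be $\log w$ truncated to $[-L,L]$. From $\mathbb E\,\partial\varphi=-\mathbb E\varphi\mathcal S$ we obtain
$$\eta^2\,\mathbb P(|\log w|<L)\le2/\sqrt R+L(\mathbb E\mathcal S^2)^{1/2}.\tag{15}$$

*The weight $w$ is not large.* Take $a_1\ge a$ and $u_1=\Pi_{a_1}\sigma$. By (4), both $\|v-u_1\|$ and $\|\hat v-\hat u_1\|$ are at most $\eta/4$ on $\Omega'$, except with probability $64\,\mathbb E[1_{\Omega'}\Theta_{a_1}]/\eta^2$ plus a negligible term. When both bounds hold, Chebyshev's inequality gives
$$w\le N\mu\{|(u_1-\hat u_1,\sigma')|>\eta/2\}\le32a_1/\eta^2.$$
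By (15), for any fixed $t>0$ we then have $w\le t$, except with negligible probability.

Now let $T(\sigma)=\{\sigma':|(u_1,\sigma')|>2\eta\}$. Given $W$ and $\sigma$, the mean $\mu$-fraction of $T(\sigma)$ on which $|(\hat v,\sigma')|>\eta/2$ is at most $4\|\Gamma\|/(N\eta^2)$. If $\|v-u_1\|\le\eta/4$, the rest of $T(\sigma)$ is counted in $w$. Put $S=\{\sigma:N\mu(T(\sigma))\le2t\}$, a set that does not depend on $R$. Letting $R\to\infty$ gives
$$\limsup_N\mathbb E[1_{\Omega'}\mu(S^c)]\le64\eta^{-2}\limsup_N\mathbb E[1_{\Omega'}\Theta_{a_1}].$$

*The fourth moment.* Since $\Pi_a\preceq\Pi_{a_1}$, the kernel $(u,u')^2[(u_1,u_1')^2-(u,u')^2]$ is positive semidefinite, by the Schur product theorem. Using $N\langle(u,u')^2\rangle\le2a$,
$$N\langle1_S1_S(u,u')^4\rangle\le N\langle1_S1_S(u,u')^2(u_1,u_1')^2\rangle\le8a\eta^2+2t.$$
Choose $\eta$ and $t$ small, then $a_1$ large. ∎

## Appendix C. Covariance of a state

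We prove Fact B, with the notation of Appendix A. Let $\bar\sigma_\Lambda(x)$ be the mean of $\nu_\Lambda(A,x)$, drop the argument $A$, and define
$$F_\Lambda=\sigma_\Lambda-\bar\sigma_\Lambda(x+b)-\chi_\Lambda(x+b)\,\zeta_\Lambda.$$

### C.1 Decorrelation from the outside spins

We claim that on $\Omega$, in $L^2$ of the state, the projection of $F_\Lambda$ on $V=\operatorname{span}\{1,\sigma_j:j\notin\Lambda\}$ has negligible norm. Constants in this subsection may depend on $k$, and measures are restricted to the spins outside $\Lambda$.

Given the outside spins, every configuration of $\Lambda$ has $\mu^\circ$-probability at least $c$. The function $\sigma_\Lambda^Tg\sigma_{\Lambda^c}$ is odd in $\sigma_\Lambda$, so the conditional mean of its exponential is at least $c$. Hence $\mu^\circ\le L\mu$ pointwise, for a tight random variable $L\ge1$, and the same holds within a state.

This has two consequences. First, $\Theta^\circ_{\lceil La\rceil}\le L\Theta_a$, so Lemma 5 applies to $\mu^\circ$ with $\Omega'=\Omega$. Second, we can pass to the cavity measure. Substitute (14) in $F_\Lambda$ and define
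$$G(\xi,b)=\sum_{\sigma_\Lambda}\nu_\Lambda(h+b)(\sigma_\Lambda)\,e^{\sigma_\Lambda^T(gm^\circ+\xi)}F_\Lambda.$$
For $f\in V$, the average $\langle F_\Lambda f\rangle_*$ is $\langle Gf\rangle_*^\circ$ times a tight factor, and $\langle f^2\rangle_*^\circ\le L\langle f^2\rangle_*$. It thus suffices to prove the claim for $G$ under $\langle\cdot\rangle_*^\circ$.

Let $\xi\sim\mathcal N(0,\gamma^\circ\mathrm{Id})$, with $b$ and $gm^\circ$ fixed. Under the tilted law of Appendix A, $F_\Lambda$ has mean zero. So does $F_\Lambda\xi^T=F_\Lambda(\zeta_\Lambda+\gamma^\circ\sigma_\Lambda)^T$, whose mean is $-\gamma^\circ\chi_\Lambda+\gamma^\circ\chi_\Lambda$. Therefore $G$ has no Hermite components of degree zero or one in $\xi$.

Take $u=\Pi_a^\circ\sigma$ and $S$ from Lemma 5, and let $u^\perp$ be the component of $u$ orthogonal to $m^\circ$. The fourth-moment bound remains true for $u^\perp$, again by the Schur product theorem.

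We have $\gamma\ge c$. Indeed the variance of an unpinned spin is at least the average of $\cosh^{-2}$ of its local field, and $\|h+(A+W)\sigma\|\le C$. Inequality (4) also holds for $\mu^\circ$, and the component of $v^\circ$ along $m^\circ$ is negligible. So $\|u^\perp-v^\circ\|$ is small in probability on $\Omega$ when $a$ is large.

Remove from $S$ the configurations with $\beta^2\|u^\perp\|^2<\gamma^\circ/2$. On the rest, rescale $u^\perp$ to a vector $\tilde u$ with $\beta^2\|\tilde u\|^2=\gamma^\circ$. Then $\tilde G=1_S\,G(g\tilde u,b)$ approximates $G$ in mean square on $\Omega$. The error vanishes in the successive limits $N\to\infty$, $\delta\to0$, $R\to\infty$, $a\to\infty$.

The vectors $g\tilde u$ are independent of $gm^\circ$. By the Hermite expansion, the kernel $\mathcal K(\sigma,\sigma')=\mathbb E_g[\tilde G(\sigma)^T\tilde G(\sigma')]$ satisfies
$$|\mathcal K|\le C\,1_S1_S\,(u^\perp,u^{\perp\prime})^2.$$
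The projection $P_V$ has rank at most $N+1$, so
$$\mathbb E_g\|P_V\tilde G\|_{L^2}^2=\operatorname{Tr}(P_V\mathcal K)\le\sqrt{N+1}\,\|\mathcal K\|_{\rm HS}\le\frac{C\sqrt\delta}{\mu^\circ(\sigma_I)}.$$
The average of the last term over the states is at most $C2^R\sqrt\delta$. It vanishes in the same limits, which proves the claim.

### C.2 Boundary terms

Subtract from each $F_\Lambda$ its projection on $V$. The matrix $\langle Fv^T\rangle_*$ becomes exactly block-diagonal, and by (2) the change is negligible in $\|\cdot\|_1$. By Fact A, its blocks are $\langle\chi_\Lambda(x+b)\rangle_*$ up to negligible errors. It remains to remove $b$, with constants independent of $k$.

Pinning a spin is a limit of large fields, so (M) also holds after pinning. Conditioning on $\sigma_j$ in the third cumulant then gives $|\partial\chi_{ij}/\partial x_l|\le\Phi_{il}+2\Phi_{jl}$. Since $\sum_l|b_l|\le Ke_\Lambda$,
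$$\sum_{i,j}|\chi_{ij}(x+b)-\chi_{ij}(x)|^2\le\sum_{i,j,l}2\Phi_{ij}|b_l|(\Phi_{il}+2\Phi_{jl})\le Ce_\Lambda.$$
Directly from (M), $\sum_i|\bar\sigma_i(x+b)-\bar\sigma_i(x)|\le Ce_\Lambda$.

With Fact A, these two bounds show that $\langle\|F-(v-\chi\zeta)\|^2\rangle_*\le C\kappa$, up to a negligible error. They also show that replacing the blocks above by $\chi_\Lambda(x)$ costs at most $C\sqrt\kappa$. Finally $\chi_{ii}(x)=1-\bar\sigma_i(x)^2$, so $|\gamma-\beta^2\operatorname{tr}\chi|\le C\kappa$ up to a negligible error. Inequality (2) now gives (5).

## Appendix D. Outlying eigenvalues

Fix $\chi\succ0$ and let $\xi$ be a standard Gaussian vector. The Sudakov–Fernique inequality on the Euclidean unit sphere gives
$$\mathbb E\lambda_{\max}(W-\chi^{-1})\le\mathbb E\sup_u\big[2\beta N^{-1/2}\xi^Tu-u^T\chi^{-1}u\big]\le\beta^2\operatorname{tr}\chi.$$
So the sum of the $n$ largest eigenvalues of $W-\chi^{-1}-\beta^2\operatorname{tr}\chi$ has nonpositive mean. This sum is $\sqrt n$-Lipschitz in the Frobenius norm. By Gaussian concentration, the $n$-th eigenvalue exceeds $\eta/4$ with probability at most $\exp(-nN\eta^2/64\beta^2)$.

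The admissible block-diagonal matrices have a net of size $e^{C(\beta,k,\iota,\eta)N}$ that approximates $\chi^{-1}+\beta^2\operatorname{tr}\chi$ within $\eta/4$ in operator norm. A union bound with $n$ large proves Fact C.

## References

1. A. Montanari, *Computational implications of reducing data to sufficient statistics*, Electron. J. Stat. 9 (2015).
2. G. Bresler, D. Gamarnik, D. Shah, *Hardness of parameter estimation in graphical models*, NIPS (2014).
3. V. Sessak, R. Monasson, *Small-correlation expansions for the inverse Ising problem*, J. Phys. A 42 (2009), arXiv:0811.3574.
4. H. C. Nguyen, J. Berg, *Mean-field theory for the inverse Ising problem at low temperatures*, arXiv:1204.5375.
5. A. Decelle, F. Ricci-Tersenghi, *Solving the inverse Ising problem by mean-field methods in a clustered phase space with many states*, arXiv:1501.03034.
6. S. Cocco, R. Monasson, V. Sessak, *High-dimensional inference with the generalized Hopfield model*, arXiv:1104.3665.
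7. S. Cocco, R. Monasson, *Adaptive cluster expansion for the inverse Ising problem*, arXiv:1110.5416.
8. G. Chandrasekaran, A. Klivans, *Learning the Sherrington–Kirkpatrick model even at low temperature*, arXiv:2411.11174.
9. A. Jayakumar, S. Shukla, M. Vuffray, A. Lokhov, S. Misra, *Computationally sufficient statistics for Ising models*, arXiv:2602.12449.
10. A. El Alaoui, J. Gaitonde, *Bounds on the covariance matrix of the Sherrington–Kirkpatrick model*, arXiv:2212.02445.
11. C. Brennecke, A. Schertzer, C. Xu, H.-T. Yau, *The two point function of the SK model without external field at high temperature*, arXiv:2212.14476.
12. C. Brennecke, C. Xu, H.-T. Yau, *Operator norm bounds on the correlation matrix of the SK model at high temperature*, arXiv:2307.12535.
13. J. Ding, J. Song, R. Sun, *A new correlation inequality for Ising models with external fields*, Probab. Theory Relat. Fields 186 (2023).
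14. A. Montanari, *Estimating random variables from random sparse observations*, Eur. Trans. Telecommun. 19 (2008).
15. P. Raghavendra, N. Tan, *Approximating CSPs with global cardinality constraints using SDP hierarchies*, SODA (2012).
16. G. Koshevoy, K. Mosler, *Lift zonoids, random convex hulls and the variability of random vectors*, Bernoulli 4 (1998).
17. C. M. Newman, *Inequalities for Ising models and field theories which obey the Lee–Yang theorem*, Commun. Math. Phys. 41 (1975).
18. M. Talagrand, *Mean Field Models for Spin Glasses*, vols. I–II, Springer (2011).
19. S. Chatterjee, *A general method for lower bounds on fluctuations of random variables*, Ann. Probab. 47 (2019).
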